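# A Short Proof of the Representation Theorem for Factorizable Joint Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasche (2022) represented factorizable joint shift in multinomial classification by means of the source distribution and the two marginals of the target distribution. We prove this theorem, including its converse, from a single formula for the target probability of a feature event intersected with a class. Summing the formula over the classes gives the feature factor, and evaluating it on the whole space gives the equations for the class factor. The proof needs no conditional expectations of the joint density, no class-conditional distributions and no second calculation for the converse. The same formula yields the target posterior probabilities without the generalised Bayes formula.

## 1. Introduction

A classifier is often trained under one joint distribution of features and labels, the source, and used under another, the target. He et al. [1] called the change *factorizable joint shift* (FJS) if the density of the target with respect to the source is a function of the features times a function of the label. Covariate shift and prior probability shift are the cases in which one factor is constant.

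Tasche [2], in Theorem 2, determined the form of the two factors for $d$ classes. They are explicit up to $d-1$ constants which solve a nonlinear system, and every positive solution defines a target distribution with the prescribed marginals. His proof expresses both factors through the class-conditional means of the feature factor, derives self-consistency equations for these means and then passes to their ratios. The theorem is restated without a new proof in Tasche [3].

The shortest earlier argument we know of is in Tasche [4]. Theorem 3.5 there characterises FJS for general label spaces by conditioning the joint density once on the features and once on the label. Remark 3.6 there indicates how to recover the theorem of [2]. The resulting pair of equations is of the kind known as a Schrödinger system; see Léonard [5], or Idel [6] for matrices.

The idea of matching the two marginals is Tasche's, and we keep it. Our observation is that both earlier routes need a late step in which class indicators are replaced by posterior probabilities. If this step is taken first, and on an arbitrary feature event, the conditioning arguments can be omitted altogether. As the earlier proofs are already elementary, the gain is one of economy.

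The paper is arranged as follows:

- Section 2 "Setting the scene" fixes the notation and states the two textbook facts on which the proof rests.
- Section 3 "Factorizable joint shift" proves the representation (Theorem 1) and the posterior correction formula (Corollary 1). Section 3.1 lists the steps saved. Section 3.2 is a supplement on solving the equation system.
- Section 4 "Conclusions" summarises the argument and its limits.

## 2. Setting the Scene

**Assumption 1.** The source distribution $P$ is a probability measure on $(\Omega,\mathcal F)$. The classes $A_1,\dots,A_d\in\mathcal F$, $d\ge2$, partition $\Omega$ and have prior probabilities $p_j=P[A_j]>0$. The features generate a $\sigma$-algebra $\mathcal H\subset\mathcal F$.

Write $\mathcal A=\sigma(A_1,\dots,A_d)$ and $\overline{\mathcal H}=\sigma(\mathcal H\cup\mathcal A)$. The further requirement $A_j\notin\mathcal H$ of [2] is not needed. Unless stated otherwise, equations between random variables hold $P$-almost surely.

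A measure $Q$ has *density $f$ on a sub-$\sigma$-algebra $\mathcal G$* if $f\ge0$ is $\mathcal G$-measurable and $Q[G]=E_P[f\,\mathbf 1_G]$ for all $G\in\mathcal G$. The first fact we use is that such a density is $P$-almost surely unique.

The second is the defining property of the source posterior probabilities $\eta_j=P[A_j\mid\mathcal H]$, in its integral form:

$$
E_P[f\,\mathbf 1_{A_j}]=E_P[f\,\eta_j]\qquad\text{for every $\mathcal H$-measurable } f\ge0. \tag{1}
$$

Both sides may be infinite, so no integrability has to be checked. We choose versions with $\eta_j\ge0$ and $\sum_j\eta_j=1$ everywhere. See Klenke [7] for these notions.

## 3. Factorizable Joint Shift

**Definition 1.** Under Assumption 1, let the target distribution $Q$ be a probability measure on $(\Omega,\mathcal F)$ with $Q[A_j]>0$ for all $j$. It is related to $P$ by *factorizable joint shift* if it has a density $g\,b$ on $\overline{\mathcal H}$, where $g:\Omega\to[0,\infty)$ is $\mathcal H$-measurable and $b:\Omega\to[0,\infty)$ is $\mathcal A$-measurable.

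Given numbers $q_1,\dots,q_d$ and $\varrho_1,\dots,\varrho_{d-1}$, we always put

$$
\varrho_d=1,\qquad D=\sum_{j=1}^d\varrho_j\,\frac{q_j}{p_j}\,\eta_j .
$$

If all these numbers are positive, then $D$ is a convex combination of positive constants, so $0<D<\infty$. In this notation, Equations (9a)–(9c) of [2] read

$$
b=\sum_{j=1}^d\varrho_j\,\frac{q_j}{p_j}\,\mathbf 1_{A_j}, \tag{2a}
$$

$$
g=\frac hD, \tag{2b}
$$

$$
p_j=\varrho_j\,E_P\!\left[\frac{h\,\eta_j}{D}\right],\qquad j=1,\dots,d-1. \tag{2c}
$$

**Theorem 1** (Tasche [2], Theorem 2). *Let Assumption 1 hold.*

*(i) Let $Q$ be related to $P$ by FJS with factors $g$ and $b$. Let $h$ be its density on $\mathcal H$, and let $q_j=Q[A_j]$. After replacing $(g,b)$ by $(c\,g,\,b/c)$ for a suitable $c>0$, Equations (2a)–(2c) hold for some $\varrho_1,\dots,\varrho_{d-1}\in(0,\infty)$.*

*(ii) Conversely, let $h\ge0$ be $\mathcal H$-measurable with $E_P[h]=1$, and let $q_1,\dots,q_d\in(0,1)$ have sum $1$. Let $\varrho_1,\dots,\varrho_{d-1}\in(0,\infty)$ solve (2c), and define $b$ and $g$ by (2a) and (2b). Then $g\,b$ is the density on $\overline{\mathcal H}$ of a probability measure $Q$ which has density $h$ on $\mathcal H$ and satisfies $Q[A_j]=q_j$ for $j=1,\dots,d$.*

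**Proof.** In (i), $b$ is constant on each $A_j$, and the constant is positive because $Q[A_j]>0$. Rescale so that it equals $q_d/p_d$ on $A_d$. Then (2a) merely defines positive numbers $\varrho_j$. In (ii), put $Q[F]=E_P[g\,b\,\mathbf 1_F]$ for $F\in\mathcal F$.

In either case, (2a) and (1) give

$$
Q[H\cap A_j]=\varrho_j\,\frac{q_j}{p_j}\,E_P[\mathbf 1_H\,g\,\eta_j],\qquad H\in\mathcal H,\quad j=1,\dots,d. \tag{3}
$$

Summing over $j$ gives $Q[H]=E_P[\mathbf 1_H\,g\,D]$. Hence $Q$ has density $h$ on $\mathcal H$ if and only if (2b) holds. Given (2b), taking $H=\Omega$ in (3) shows that $Q[A_j]=q_j$ for all $j<d$ if and only if (2c) holds.

These two equivalences prove (i). They also prove (ii), since $Q[\Omega]=E_P[h]=1$ then forces $Q[A_d]=q_d$. $\square$

Formula (3) also contains Corollary 4 of [2], the FJS version of the posterior correction formula of Saerens et al. [8].

**Corollary 1.** *In either part of Theorem 1, it holds $Q$-almost surely, or equivalently $P$-almost surely on $\{h>0\}$, that*

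$$
Q[A_j\mid\mathcal H]=\varrho_j\,\frac{q_j}{p_j}\,\frac{\eta_j}{D},\qquad j=1,\dots,d. \tag{4}
$$

**Proof.** Denote the right-hand side by $\pi_j$; it is $\mathcal H$-measurable. By (3) and (2b),

$$
Q[H\cap A_j]=E_P[\mathbf 1_H\,h\,\pi_j]=E_Q[\mathbf 1_H\,\pi_j]\qquad\text{for all }H\in\mathcal H.
$$

This is the definition of $Q[A_j\mid\mathcal H]$. $\square$

**Remark 1.** Multiplied by $q_j/p_j$, system (2c) becomes $q_j=E_P[h\,\pi_j]$. It is therefore the law of total probability under the target distribution.

### 3.1. Comparison with the Earlier Proofs

Written out in our notation, the route to Theorem 1 through [4] has the following steps.

1. Identify the marginal densities of $Q$ with $E_P[g\,b\mid\mathcal H]$ and $E_P[g\,b\mid\mathcal A]$, by a lemma on densities of restricted measures.
2. Take the measurable factor out of each conditional expectation to obtain
$$
h=g\,E_P[b\mid\mathcal H],\qquad \sum_{j=1}^d\frac{q_j}{p_j}\,\mathbf 1_{A_j}=b\,E_P[g\mid\mathcal A]. \tag{5}
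$$
3. For the converse, compute the total mass by the tower property and use steps 1 and 2 again.
4. Evaluate the two conditional expectations in (5) for finitely many classes.
5. Show that $b$ is positive, and rescale it.
6. Replace $E_P[g\,\mathbf 1_{A_j}]$ by $E_P[g\,\eta_j]$ using (1), and insert $g=h/D$.
7. Recover the equation for class $d$, which (5) requires and (2c) omits.

Steps 1–3 prove Theorem 3.5 of [4]. Steps 4–7 are needed to turn the translation indicated in its Remark 3.6 into a full proof of Theorem 1.

The proof above retains only steps 5–7. Because step 6 is carried out on an arbitrary event $H$, one summation over $j$ replaces steps 1–4. In particular, system (5) is never formed, and nothing is conditioned on the label.

Compared with the proof in [2], we avoid the class-conditional means $E_P[g\mid A_j]$, the substitution of the formula for $g$ back into these means, the passage to their ratios and the separate checks for the converse. Corollary 1 avoids the generalised Bayes formula (Lemma A1 of [2]). Testing a measure on the events $H\cap A_j$ is itself a standard device, which [2] employs for its normal form of general dataset shift.

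### 3.2. The Case of Positive Posterior Probabilities

Theorem 1 leaves open whether (2c) can be solved for given marginals. Tasche [2] proved existence and uniqueness results for two classes with positive posteriors (Proposition 2) and asked about more classes. The form of the system in Remark 1 gives a brief answer under the same positivity condition.

The result is of a classical type, and we claim no novelty for its method. For matrices it is Sinkhorn's scaling theorem (see Idel [6]), and Gill et al. [9] treated the corresponding uniqueness problem for biased sampling. The device of raising one weight at a time is familiar from the method of Oliker and Prussner [10].

**Proposition 1.** *Under Assumption 1, suppose that $\eta_j>0$ almost surely for all $j$. Then, for all $h$ and $q_1,\dots,q_d$ as in Theorem 1 (ii), system (2c) has exactly one positive solution.*

**Proof.** For $\varrho\in[0,\infty)^{d-1}$ we have $D\ge q_d\,\eta_d/p_d>0$. Let $\pi_j$ be the right-hand side of (4), and put $T_j(\varrho)=E_P[h\,\pi_j]$. Then $\sum_{j=1}^dT_j=1$, and (2c) says that $T_j(\varrho)=q_j$ for $j<d$. Since $0\le\pi_j\le1$, dominated convergence shows that each $T_j$ is continuous and that $T_d(\varrho)\to0$ as $\sum_i\varrho_i\to\infty$.

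*Existence.* The set $K=\{\varrho: T_j(\varrho)\le q_j\text{ for all }j<d\}$ is closed and contains $0$. It is bounded because $T_d\ge q_d$ on $K$. Let $\varrho$ maximise $\sum_i\varrho_i$ on $K$. If $T_j(\varrho)<q_j$ for some $j<d$, a small increase of $\varrho_j$ preserves this inequality and increases no other $T_i$. This contradicts maximality. Hence $T_j(\varrho)=q_j$ for all $j<d$, which also implies $\varrho_j>0$.

*Uniqueness.* Let $\varrho\ne\varrho'$ be positive solutions, with denominators $D$ and $D'$. Then $T_j(\varrho)=T_j(\varrho')=q_j$ for all $j\le d$. The ratios $\varrho_i'/\varrho_i$, $i\le d$, are not all equal, since $\varrho\ne\varrho'$ and the last ratio is $1$. Let $\lambda=\varrho_j'/\varrho_j$ be the largest. Then $D'<\lambda D$ almost surely, so $\varrho_j'/D'>\varrho_j/D$. As $P[h\,\eta_j>0]>0$, it follows that $T_j(\varrho')>T_j(\varrho)$, a contradiction. $\square$

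With positive posteriors, therefore, every positive vector of target priors is compatible under FJS with every feature density $h$. This confirms, for any number of classes, the lack of identifiability stressed in [2].

## 4. Conclusions

The representation of factorizable joint shift, its converse and the posterior correction formula all follow from (3). Apart from the choice of scale, the representation requires only summing this formula over the classes and evaluating it on the whole space.

Two limits of scope should be noted:

- The proof concerns finitely many classes, as does the theorem of [2]. For general label spaces, one still turns to the characterisation in [4].
- Theorem 1 and Corollary 1 allow $h$ and the $\eta_j$ to vanish with positive probability. Proposition 1 does not cover vanishing posteriors, for which Remark 1 imposes constraints such as $q_j\le E_P[h\,\mathbf 1_{\{\eta_j>0\}}]$.
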